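# The price of long steps in the accelerated proximal bundle method

Claude

*Autonomous unpublished manuscript*

**Abstract.** The accelerated proximal bundle method (PBM) of Liao, Madden and Zheng finds an $\epsilon$-solution of an $M$-smooth convex problem in $\mathcal O(\sqrt{\rho D^2/\epsilon})$ descent steps, where $D$ bounds the initial distance to a minimizer. The step size $1/\rho$ may be arbitrarily long if the descent parameter $\beta$ is close enough to one. We show that the null steps cost more than the long steps save. Suppose that $M/\rho$ and $\rho D^2/\epsilon$ exceed an absolute constant, that $\beta\in[1/2,1)$, and that the dimension is unrestricted. With the usual cutting-plane models, from two cuts to full memory, the method needs $\Omega\big(\frac M\rho\log\frac1{1-\beta}\sqrt{\rho D^2/\epsilon}\big)$ oracle calls in the worst case. This bound is tight for every $\beta$ covered by the original convergence theorem. Better models cannot remove the whole loss. Under the standard bundle assumptions, every deterministic rule that builds models from the oracle answers needs $\Omega\big((M/\rho)^{5/7}\sqrt{\rho D^2/\epsilon}\big)$ calls. This exceeds the cost of Nesterov's method by a factor of order $(M/\rho)^{3/14}$.

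## 1. Introduction

Consider the problem
$$f^\star=\min_{x} f(x),\tag{1}$$
where $f$ is a convex $M$-smooth function on a Euclidean space, accessed through an oracle for values and gradients. Starting within distance $D$ of a minimizer, Nesterov's accelerated gradient descent (AGD) reaches $f(x)-f^\star\le\epsilon$ after $\mathcal O(\sqrt{MD^2/\epsilon})$ oracle calls (Nesterov, 1983). In high dimension this order is optimal (Nemirovsky and Yudin, 1983).

The *proximal bundle method* (PBM) approximates a proximal step of size $1/\rho$ by refining a lower model of $f$ until a descent test is passed (Mifflin, 1977; Lemaréchal, 1978; Kiwiel, 1983). Its complexity was studied by Kiwiel (2000), Díaz and Grimmer (2023), and Liang and Monteiro (2024). Fersztand and Sun (2025) accelerated it, up to a logarithm, using smooth lower models and a new test. Liao, Madden and Zheng (2025) then obtained the optimal dependence on $\epsilon$ with the classical test and the classical model assumptions.

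Their method has two freedoms that AGD lacks. The ratio $c=M/\rho$ can be arbitrarily large, which divides the number of outer iterations by $\sqrt c$. The model can also be any convex function satisfying three weak conditions. However, their bound on the total work is of order at least $c^{9/2}\sqrt{MD^2/\epsilon}$. The null-step analysis of Liao and Zheng (2026) lowers the factor $c^{9/2}$ to $\sqrt c\log c$. The best lower bound we know in the literature is the generic $\Omega(\sqrt{MD^2/\epsilon})$.

One might hope that the remaining factor can be removed. On nonsmooth problems, a bundle method can be optimal over a wide range of step sizes (Liang and Monteiro, 2021). On smooth problems, so is an accelerated proximal scheme with an accelerated inner solver (Liang, 2025, Corollary 2.10). Moreover, a bundle method can reuse old cuts, so expensive inner loops might be rare.

In this work, we prove that a polynomial loss is unavoidable. For large $c$, small $\epsilon$ and unrestricted dimension, the factor $\sqrt c\log c$ is exact for the usual cutting-plane models at the smallest guaranteed $\beta$ (Theorem 1). A factor $c^{3/14}$ remains for *every* deterministic way of building admissible models from the oracle answers, with unlimited memory and computation (Theorem 2). Thus the model conditions that make the null steps converge also prevent them from converging at the accelerated rate.

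Section 2 recalls the method and states the problem. Section 3 presents the lower bounds, Section 4 proves them, and Section 5 concludes.

## 2. Preliminaries and problem statement

### 2.1 The accelerated PBM

Fix $\rho>0$ and $\beta\in(0,1)$. Given a center $y$, the subroutine $\mathtt{ProxDescent}(y,\beta,\rho)$ sets $z_1=y$ and computes trial points
$$z_{j+1}=\arg\min_x\Big\{\tilde f_j(x)+\frac\rho2\|x-y\|^2\Big\},\qquad j=1,2,\dots\tag{2}$$
It returns the first one with $f(y)-f(z_{j+1})\ge\beta\big(f(y)-\tilde f_j(z_{j+1})\big)$. The earlier iterations are *null steps*. In terms of the model error, the test reads
$$\mathrm{err}_j:=f(z_{j+1})-\tilde f_j(z_{j+1})\le\frac{1-\beta}\beta\big(f(y)-f(z_{j+1})\big).\tag{3}$$
We write $\eta_j$ for the optimal value in (2). The *cut* and the *aggregate* of iteration $j$ are
$$\ell_j(x)=f(z_j)+\langle\nabla f(z_j),x-z_j\rangle,\qquad \bar\ell_j(x)=\tilde f_j(z_{j+1})+\rho\langle y-z_{j+1},x-z_{j+1}\rangle .$$

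**Assumption 1.** Each model $\tilde f_j$ is convex and satisfies $\ell_j\le\tilde f_j\le f$. For $j>1$ it also satisfies $\tilde f_j\ge\bar\ell_{j-1}$.

The last condition makes $\eta_j$ nondecreasing within a call. In momentum form, Algorithm 4 of Liao, Madden and Zheng (2025) is
$$x_{k+1}=\mathtt{ProxDescent}(y_k,\beta,\rho),\qquad y_0=x_0,\qquad y_k=x_k+\zeta_k(x_k-x_{k-1}).\tag{4}$$
Here $\zeta_k=(a_{k-1}-1)/a_k$, with $a_0=1$ and $a_k=\frac12\big(1+\sqrt{1+4a_{k-1}^2}\big)$. Since $\frac12\le a_k-a_{k-1}\le1$, we have $\frac{k-1}{k+3}\le\zeta_k\le1$.

### 2.2 Known upper bounds

Let $c=M/\rho\ge1$ and $\beta_c=1-1/(c+2\sqrt c+3)$. For $\beta\in[\beta_c,1)$, Liao, Madden and Zheng (2025, Theorem 1) prove that
$$f(x_k)-f^\star\le2\rho D^2/k^2\qquad(k\ge1),$$
using the framework of Monteiro and Svaiter (2013). A null-step bound of the following order is due to Liao and Zheng (2026). Appendix A contains a short proof.

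**Lemma 1.** *Under Assumption 1, a call of $\mathtt{ProxDescent}$ on a convex $M$-smooth function makes at most $1+4(1+c)\log\frac{4c(1+c)}{1-\beta}$ null steps.*

Let $N$ be the number of oracle queries, at centers and trial points, up to the first query with $f-f^\star\le\epsilon$. For $\beta\ge\beta_c$ we have $4c(1+c)\le(1-\beta)^{-3}$. If also $\epsilon\le\rho D^2$, the two bounds give
$$N=\mathcal O\Big(c\,\log\frac1{1-\beta}\,\sqrt{\rho D^2/\epsilon}\Big).\tag{5}$$

### 2.3 Problem statement

We ask how far (5) can be improved, by a better analysis or by better models. Assumption 1 alone permits $\tilde f_j=f$, so a lower bound must specify what the models may depend on. We consider two classes.

**Definition 1.** A *cutting-plane model* satisfies Assumption 1 and, for some $0\le j'<j$, is the maximum of:

- the aggregate $\bar\ell_{j'}$, omitted if $j'=0$;
- the cuts $\ell_{j'+1},\dots,\ell_j$ and any subset of the other cuts of the current call;
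- optionally, any convex function below the maximum of $f^\star$ and the cuts of earlier calls.

This covers the two-cut model, the full cutting-plane model, retention of active cuts, a sliding window with the latest aggregate, and periodic compression. Each may be warm-started or combined with a Polyak cut.

**Definition 2.** A *first-order rule* is a deterministic procedure that computes $\tilde f_j$ from all past queries and answers, the parameters $M,\rho,\beta,D,\epsilon$, a minimizer $x^\star$, and $f^\star$. Its models must satisfy Assumption 1 whenever $f$ is convex and $M$-smooth.

Giving the rule $x^\star$ and $f^\star$ only strengthens a lower bound. Smooth lower interpolants of the data, as used by Fersztand and Sun (2025), are one example.

## 3. Lower bounds for the accelerated PBM

Throughout this section, $C$ is a sufficiently large absolute constant and
$$c=M/\rho\ge C,\qquad 0<\epsilon\le\rho D^2/C,\qquad \beta\in[1/2,1).\tag{6}$$
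An *instance* is a convex $M$-smooth function on a finite-dimensional space, together with a point $x_0$ within distance $D$ of a minimizer.

### 3.1 Exact complexity with cutting-plane models

**Theorem 1.** *Assume (6). There is an instance on which every run of (4) with cutting-plane models satisfies*
$$N\ge\frac1C\,\frac M\rho\,\log\frac1{1-\beta}\,\sqrt{\frac{\rho D^2}\epsilon}.$$
*For $\beta\ge\beta_c$, this matches (5) up to an absolute constant.*

The same instance works for all choices of retained cuts, including random ones. The outer iterates descend along a parabola. In a constant fraction of the calls, the method enters a new orthogonal block where its old cuts are useless. There it meets about $\log\frac1{1-\beta}$ chains of cuts, each of length proportional to $c$.

### 3.2 A lower bound for every first-order rule

**Theorem 2.** *Assume (6). For every first-order rule there is an instance on which (4) satisfies*
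$$N\ge\frac1C\Big(\frac M\rho\Big)^{5/7}\sqrt{\frac{\rho D^2}\epsilon}.$$

A general rule can steer its trial points by deliberately weakening its model, so our adversary is adaptive. Assumption 1 forces $\eta_j$ to grow at least as fast as under a two-cut update, while validity of the model bounds $\eta_j$ from above. We keep these two bounds close together. Every departure from the two-cut update uses up part of the gap between them, so large departures are rare.

### 3.3 Comparison with Nesterov's AGD

Let $N_{\rm AGD}=\sqrt{MD^2/\epsilon}$. Under (6) and with $\beta=\beta_c$, the worst-case ratio $N/N_{\rm AGD}$ is as follows.

| Models | Ratio | Source |
|---|---|---|
| Any, under Assumption 1 | $\mathcal O(c^{9/2})$ | Liao, Madden and Zheng (2025) |
| Any, under Assumption 1 | $\mathcal O(\sqrt c\log c)$ | (5), using Liao and Zheng (2026) |
| Any cutting-plane models | $\Theta(\sqrt c\log c)$ | Theorem 1 |
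| Any first-order rule | $\Omega(c^{3/14})$ | Theorem 2 |

At the longest step allowed by (6), the cutting-plane method needs order $\frac{MD^2}\epsilon\log\frac{MD^2}\epsilon$ queries. This is worse than plain gradient descent.

**Remark 1.** The theorems concern (2)–(4) with fixed $\rho$. They do not apply to the method of Lin and Zhang (2026), which queries interpolated points in place of proximal minimizers. Nor do they apply to that of Zheng et al. (2026), which takes $\rho=M$ and has no null steps.

**Remark 2.** Our proofs use resisting oracles (Nemirovsky and Yudin, 1983), smoothed maxima of affine functions (Guzmán and Nemirovski, 2015), and smooth convex interpolation (Taylor et al., 2017). The chains are modeled on Nesterov's worst-case function and on the slow example for Kelley's method, both in Nesterov (2018).

## 4. Technical proofs

Dividing $f$ and $\epsilon$ by $\rho$, we assume that $\rho=1$ and $M=c$. We choose the oracle answers during the run and interpolate them afterwards.

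### 4.1 Interpolation

A *triple* $(z,\varphi,g)$ records a point, a value and a gradient. Its cut is $\ell(x)=\varphi+\langle g,x-z\rangle$. Its *raised cut* is $h=\ell+\|g\|^2/(2c)$, and its *shadow* is $\check z=z-g/c$. A family of triples is *compatible* if every ordered pair satisfies
$$\varphi'\ge\ell(z')+\frac{\|g-g'\|^2}{2c},\qquad\text{equivalently}\qquad h(\check z')\le h'(\check z').\tag{7}$$
The next lemma is a form of the interpolation theorem of Taylor et al. (2017).

**Lemma 2.** *Let $P$ be the maximum of the raised cuts of a finite compatible family. Its envelope $F(x)=\min_w\{P(w)+\frac c2\|w-x\|^2\}$ is convex and $c$-smooth, and it interpolates the family. Every affine function below $F$ lies below a convex combination of raised cuts with the same gradient.*

*Proof.* A Moreau envelope with this parameter is convex and $c$-smooth. By (7), $c(z-\check z)=g\in\partial P(\check z)$, so $\check z$ attains the minimum defining $F(z)$. Hence $F(z)=\varphi$ and $\nabla F(z)=g$. The last claim follows from $F\le P$ and linear programming duality. ∎

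We always include the triple $(x^\star,f^\star,0)=(0,0,0)$. If the data seen so far are compatible, the objective could be $F$. Every model in Definitions 1 and 2 therefore lies below $F$, and the last claim of Lemma 2 applies to its aggregate. Compatibility is preserved by translating the points and subtracting a common affine function, so we may also apply the lemma after such a change.

### 4.2 Making many calls expensive

Fix $\Lambda\ge3$ and an integer $m\ge1$. Put
$$K=\lceil10^7(\Lambda+12)\rceil,\qquad k_0=Km,\qquad T=Km^2,\qquad\psi(t)=t^2/(20T).$$
The space is the orthogonal sum of a line $\mathbb Ru$, with $\|u\|=1$, and blocks $E_k$ for $k_0\le k<k_0+m$. Write $t(x)=\langle u,x\rangle$. Given a number $t_k$, let $L_k(x)=\psi(t_k)+\psi'(t_k)(t(x)-t_k)$.

**Warm-up.** Set $t_{k_0-1}=T$, and answer the calls $0,\dots,k_0-1$ with the affine function $L_{k_0-1}$. Choose $x_0\in\mathbb Ru$ so that the steps $x_{k+1}=y_k-u/10$ lead to $x_{k_0}=Tu$. All these points have $t\ge T$.

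The method does take these steps. Indeed, the data fit the smooth convex function that equals $\psi(t(x))$ for $t(x)\le T$ and $L_{k_0-1}(x)$ otherwise. Hence $\tilde f_1\ge L_{k_0-1}$, with equality at $y_k-u/10$. That point is therefore the first trial point, and it is accepted.

**Hard calls.** For $k_0\le k<k_0+m$, put $t_k=t(y_k)$ and $\bar x_k=y_k-\psi'(t_k)u$. We pass to *local coordinates* by setting $v=x-\bar x_k$ and subtracting $L_k$ from all functions. Up to a constant, (2) becomes
$$\eta_j=\min_v\big\{\tilde\varphi_j(v)+\tfrac12\|v\|^2\big\},$$
where $\tilde\varphi_j$ is the local model. Denote the local triples of the call by $(v_j,\varphi_j,q_j)$ and their cuts by $\ell_j$. The center is $v_1=\psi'(t_k)u$. We say that the call is *confined* if:

- **(C1)** Its triples are compatible, with $q_j\in E_k$, $\|q_j\|^2\le c$, $\varphi_j\ge-2$ and $|\ell_j(0)|\le1$.
- **(C2)** For $j\ge2$, we have $|t(v_j)|\le\frac1{40}$. Also $\langle q,v_j\rangle\le1$ for every vector $q$ returned as a local gradient in an earlier hard call.

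**Lemma 3.** *As long as the hard calls are confined up to the present query, the following hold.*

*(a) All triples are compatible, and every queried value of $f$ is at least $T/100$.*

*(b) In the local coordinates of call $k$, the raised cut of every triple predating the call has gradient orthogonal to $E_k$ and is at most $-\Lambda$ on $E_k$.*

*(c) A trial point of a hard call is accepted only if $\mathrm{err}_j\le2(1-\beta)\big(\frac1{50}+\varphi_1-\varphi_{j+1}\big)$.*

*Proof.* We use induction on the queries. By Lemma 2, $y_k-z_{j+1}$ is a convex combination of known gradients. Hence $y_k\perp E_k$, and the queries of call $k$ are orthogonal to all later blocks.

*Motion along $u$.* While $t_k\in[3T/5,T]$, condition (C2) gives $t(y_k)-t(z)\in[\frac1{40},\frac15]$ for every trial point $z$. The same holds in the warm-up. Let $V_k=t(x_{k-1})-t(x_k)$. From $V_{k+1}=\zeta_kV_k+t(y_k)-t(x_{k+1})$ we obtain
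$$\frac{k+3}{200}\le V_k\le\frac k5 .$$
Thus $0\le T-t_k\le m\cdot2Km/5$, so $t_k$ stays in $[3T/5,T]$. Moreover, $t_{k-1}-t_k\ge\zeta_kV_k\ge Km/400$ for $k\ge k_0$.

Treat the whole warm-up as call $k_0-1$. Let $x$ be a query of a hard call $k$, or the point $\bar x_k$, and let $i\ne k$. Since $|t(x)-t_k|\le1$,
$$L_k(x)-L_i(x)=\frac{(t(x)-t_i)^2-(t(x)-t_k)^2}{20T}\ge10^{-7}K(k-i)^2\ge(\Lambda+12)(k-i)^2.\tag{8}$$
The bound also holds for warm-up queries, because $L_{k_0-1}-L_i$ increases with $t$.

*Motion in the blocks.* A cut of a hard call $i$ equals $L_i(x)+\ell(0)+\langle q,x\rangle$, where $\ell$ is its local form and $q\in E_i$. If $k<i$, the last term vanishes.

Suppose $k>i$. Since $f(x_{i+1})\le f(y_i)$ and $\varphi_1=\ell_1(0)\le1$, the local value at $x_{i+1}$ is at most $2$. By (C1), $\langle q,x_{i+1}-y_i\rangle\le3$. By (C2), $\langle q,x_{l+1}-y_l\rangle\le1$ for $l>i$. In (4), the step $x_{l+1}-y_l$ enters $y_k$ with a coefficient in $[0,k-l+1]$. Therefore
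$$\langle q,x\rangle\le1+3\sum_{l=i}^{k-1}(k-l+1)\le7(k-i)^2.$$
In either case the cut is at most $L_i(x)+8(k-i)^2$ at $x$. This is also true of warm-up cuts.

*Conclusion.* At a query we have $f(x)\ge L_k(x)-2$, and the gradient term in (7) is at most $2$. So (8) gives compatibility across calls. Taking $x=\bar x_k$ gives (b), because raising a cut adds at most $1$.

Next, $L_k(x)\ge\psi(t_k)-1$, $L_k(0)=-\psi(t_k)$ and $\psi(t_k)\ge0.018\,T$. These bounds give the value bound in (a) and compatibility with $(0,0,0)$.

Finally, (c) follows from (3), $\beta\ge\frac12$, and $L_k(y_k)-L_k(z_{j+1})\le\frac1{50}$. ∎

Suppose that, for an absolute constant $\Lambda$, every hard call can be kept confined and made to use at least $n_0$ queries. Each call terminates by Lemmas 1 and 2. Interpolating all the data gives a function with minimizer $0$, and $\|x_0\|\le K^2m^2$. Now scale points and gradients by $D/(K^2m^2)$, and values by the square of this factor. The scaling preserves smoothness, the algorithm and both model classes. The first $mn_0$ queries then have error at least $D^2/(100K^3m^2)$. Taking $m=\lfloor D/\sqrt{200K^3\epsilon}\rfloor$, which is positive by (6), yields
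$$N\ge mn_0=\Omega\big(n_0\sqrt{D^2/\epsilon}\big).\tag{9}$$
It remains to construct a single hard call.

### 4.3 Proof of Theorem 1

Take $\Lambda=3$ and put
$$r=10^{-3},\qquad\gamma^2=10^{-4}c\ge1,\qquad n=\lfloor\gamma^2/10\rfloor,\qquad\sigma_s=(-r)^s.$$
Let $S$ be the largest integer with $\sigma_S^2\ge1-\beta$. The block has an orthonormal basis consisting of $e_0$ and the vectors $e_{s,i}$, for $0\le s\le S$ and $1\le i\le n$. Set $p_{s,0}=\bar p_{s,0}=e_0$. For $i\ge1$, set $\bar p_{s,i}=\gamma e_{s,i}$ and $p_{s,i}=\bar p_{s,i}-\frac1{20}\bar p_{s,i-1}$. *Stage $s$* consists of the affine functions
$$\chi_{s,i}(w)=\sigma_s\langle p_{s,i},w\rangle-4r\sigma_s^2,\qquad0\le i\le n.$$

Change coordinates once more by setting $w=v+10re_0$ and subtracting $10r\langle e_0,v\rangle$ from all functions. The proximal term becomes $\frac12\|w\|^2$, and the center has block component $10re_0$. We answer the successive queries with the values and gradients of
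$$\chi_{0,0},\dots,\chi_{0,n},\ \chi_{1,0},\dots,\chi_{S,n},\ 0,\ 0.\tag{10}$$

**Step 1. Balanced weights.** Fix $s$ and omit it from $p$ and $\bar p$. For a probability vector $\mu$ supported on $\{0,\dots,i\}$, define
$$p(\mu)=\sum_l\mu_lp_l,\quad\lambda=\|p(\mu)\|^2,\quad d_l=\langle p_l,p(\mu)\rangle,\quad R=\max_{l\le i}d_l,\quad\tilde\mu_l=\mu_l\|\bar p_l\|^2.$$
The proximal point of $\sum_l\mu_l\chi_{s,l}$ is $w=-\sigma_sp(\mu)$, and there $\chi_{s,l}(w)=-\sigma_s^2(d_l+4r)$. We have $\lambda=\sum_l\mu_ld_l\le R$. Distinct vectors $p_l$ have nonpositive inner products, and
$$\tilde\mu_l-\tfrac1{20}(\tilde\mu_{l-1}+\tilde\mu_{l+1})\le d_l\le\tfrac{401}{400}\tilde\mu_l,\tag{11}$$
where missing weights are zero. Hence $\max_l\tilde\mu_l\le\frac{10}9R$. If $R\le1$, it follows that $\sum_{l\ge1}\mu_l\le\frac19$, and so
$$\tfrac78\le\langle e_0,p(\mu)\rangle\le1,\qquad\lambda\ge\tfrac34.\tag{12}$$

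Call $\mu$ *balanced at $i$* if $R\le1$ and $\tilde\mu_l\ge R/2$ for all $l\le i$. In that case $d_l\ge0$ for $l\ne i+1$. If $i<n$, then also $d_{i+1}=-\tilde\mu_i/20\le-\frac3{160}$. At the corresponding point $w$, the functions in (10) therefore satisfy the following bounds, whenever they exist.

| Function | Value at $w$ |
|---|---|
| $\chi_{s,i+1}$ | at least $10r\sigma_s^2$ |
| the rest of stage $s$ | at most $-4r\sigma_s^2$ |
| stage $s'<s$ | at most $-3r\sigma_{s'}^2$ |
| $\chi_{s+1,0}$ | between $\frac34r\sigma_s^2$ and $r\sigma_s^2$ |
| all other later functions | at most $r^2\sigma_s^2$ |

**Step 2. Every cutting-plane model keeps the weights balanced.** We claim that when $\chi_{s,i}$ is the newest cut, the aggregate is $\sum_l\mu_l\chi_{s,l}$ with $\mu$ balanced at $i$.

It suffices to prove this for the part of the model formed from stage $s$. At a balanced point, that part has value $-\sigma_s^2(\lambda+4r)\ge-2\sigma_s^2$. By the table and Lemma 3(b), everything from earlier stages or calls is lower there. Including it changes neither the minimizer nor the aggregate.

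The case $i=0$ is immediate. Let $i\ge1$. By Definition 1 and induction, the model contains a combination with weights $\mu$ balanced at some $i'<i$, together with all cuts $\chi_{s,l}$ for $i'<l\le i$. If no aggregate of this stage is retained, take $i'=0$ and the cut $\chi_{s,0}$.

Mark the new quantities by $+$. The optimality conditions give $\mu^+=\kappa\mu+\pi$, with $\kappa\in[0,1]$ and $\pi\ge0$, where
$$\pi_l>0\Rightarrow d_l^+=\lambda^+,\qquad d_l^+\ge\lambda^+\quad(i'<l\le i),\qquad\sum_l\mu_ld_l^+\ge\lambda^+.$$
The last inequality and Cauchy–Schwarz give $\lambda^+\le\lambda$. If $\pi_l=0$, then $d_l^+\le\kappa d_l\le\kappa R$. Thus $R^+\le\max\{\lambda^+,\kappa R\}\le1$. By (11) and (12), every $l$ with $d_l^+\ge\lambda^+$ has $\tilde\mu_l^+\ge\frac12\ge R^+/2$. This covers $i'<l\le i$. For $l\le i'$ there are two cases.

- If $R^+>\lambda^+$, then $R^+\le\kappa R$, so $\tilde\mu_l^+\ge\kappa\tilde\mu_l\ge R^+/2$.
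- If $R^+=\lambda^+$, then $\sum_l\mu_ld_l^+\ge\lambda^+$ and $\mu_l>0$ force $d_l^+=\lambda^+$.

So $\mu^+$ is balanced at $i$. Finally, once the zero function is the newest cut, the trial point is $w=0$. It has zero model error and is accepted.

**Step 3. Confinement and counting.** By the table, at a trial point of stage $s$ the next function in (10) is nonnegative. It exceeds every other function of stage $s'$ by at least $\frac r2\max\{\sigma_s^2,\sigma_{s'}^2\}$, where the zero function counts as stage $S+1$. The same bound with $s=0$ holds at the center, where $\chi_{0,0}=6r$ and all other values are at most $10r^2$. The gradient term in (7) is at most $3\cdot10^{-4}\max\{\sigma_s^2,\sigma_{s'}^2\}$. At $w=0$, the zero function leads stage $s'$ by $4r\sigma_{s'}^2$, which again suffices. Thus the triples are compatible.

In the coordinates of Section 4.2, we have $\varphi_1=0.006$ and $\varphi_j\ge-0.011$, and all trial points lie in the block. The remaining conditions in (C1) and (C2) follow directly. By Lemma 3(c), acceptance requires $\mathrm{err}_j\le(1-\beta)/10$. In stage $s$, however,
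$$\mathrm{err}_j\ge\lambda\sigma_s^2\ge\tfrac34(1-\beta).$$
The call therefore makes $(S+1)(n+1)=\Omega\big(c\log\frac1{1-\beta}\big)$ null steps, and (9) gives the lower bound.

Neither the cuts (10) nor the outputs depend on the models. The function in Lemma 2 depends only on the cuts. Hence one function produces these answers for every choice of cutting-plane models. ∎

### 4.4 Proof of Theorem 2

Let $C_0\ge1$ be the absolute constant in (19) below. Take $\Lambda=C_0+3$ and
$$\theta=(2^{19}C_0^2c)^{-2/7},\quad\gamma^2=\theta c,\quad B=256C_0\theta\gamma^2,\quad\delta^2=8B,\quad n=\lfloor\gamma^2/8\rfloor .$$
For large $c$, the number $\theta$ is small and
$$1/c\le\theta,\qquad2\le\delta\le\gamma,\qquad B\delta^2/c=\sqrt\theta.\tag{13}$$
The derivation of (19) uses only these facts about the parameters, so the choice of $C_0$ is not circular. Let $e_1,\dots,e_n$ be an orthonormal basis of the block $E$.

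**Step 1. The adversary.** Answer the center with the triple whose raised cut is $h_1(v)=\langle e_1,v\rangle$. Set $b_1=0$, $b_2=1/c$ and $\nu_1=1$. For $2\le j\le n$, call query $j$ *steep* if $\langle e_{j-1},v_j\rangle\le-1/(16\gamma)$, and *shallow* otherwise. Define
$$\begin{array}{llll}
\text{steep:}&\hat h_j(v)=\gamma\langle e_j-48\theta e_{j-1},v\rangle-b_j-\theta,&\gamma_j=\gamma,&b_{j+1}=b_j;\\[2pt]
\text{shallow:}&\hat h_j(v)=\delta\langle e_j,v\rangle-b_j,&\gamma_j=\delta,&b_{j+1}=b_j+\delta^2/c.
\end{array}$$
Answer query $j$ with the envelope of $\max\{h_1,\dots,h_{j-1},\hat h_j\}$. The new raised cut $h_j$ is a convex combination of the functions active at the shadow $\check v_j$. Let $\nu_j$ be the weight of $\hat h_j$ in this combination. After query $n$, answer with the envelope of $\max\{h_1,\dots,h_n\}$.

For $2\le j\le n$, we have $q_j\in\operatorname{span}\{e_1,\dots,e_j\}$, $\|q_j\|^2\le2\gamma^2$ and $\langle e_j,q_j\rangle=\nu_j\gamma_j$. By Lemmas 2 and 3(b), $v_j$ is orthogonal to $e_j,\dots,e_n$.

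We check by induction that the triples are compatible and that $h_j(\check v_j)\ge-b_{j+1}$. For $i<j$,
$$\hat h_j(\check v_i)\le-b_j\le h_i(\check v_i),$$
since the term in $e_{j-1}$ contributes at most $48\sqrt2\,\theta^2\le\theta$ in the steep case. Hence $h_j(\check v_i)\le h_i(\check v_i)$. The inequality $h_i(\check v_j)\le h_j(\check v_j)$ holds by construction. Moreover, $h_j(\check v_j)\ge\hat h_j(\check v_j)$. The latter is at least $3\theta-b_j-\theta-2\theta=-b_j$ for a steep query, and it equals $-b_j-\nu_j\delta^2/c$ for a shallow one. This completes the induction and gives, for $j\le n$,
$$\varphi_j\ge-b_j-\theta,\qquad\ell_j(0)\ge-b_j-2\theta,\qquad h_j(0)\le-\nu_jb_j.\tag{14}$$
The answers after query $n$ come from one smooth convex function interpolating the first $n$ triples, so they are compatible too.

**Step 2. The induction hypothesis.** Put $\omega_j=\|q_j\|^{-2}$ and $W_j=\sum_{i\le j}\omega_i$, so that $W_1=1$. Lemma 2 bounds $\bar\ell_j$ by a convex combination of raised cuts with gradient $-v_{j+1}$. Let $\pi_j$ be its total weight on triples predating the call. We prove, for $J=1,\dots,n$, that the call reaches iteration $J$, remains confined, and satisfies:

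> $(H_J)$ $W_J\le2$; $\pi_j\le\theta$ for $j\le J$; and at most $B$ queries of index at most $J+1$ are shallow.

Assume $(H_{J-1})$, which is vacuous for $J=1$. By (13), $0\le b_j\le2\sqrt\theta$ for $j\le J+1$.

Define a linear map $Q$ on $E$ by $Qe_j=e_j-48\theta e_{j-1}$ for steep $j\le J$, and $Qe_j=e_j$ otherwise. Then $\|Q-I\|\le48\theta$. The vectors $\bar q_j=Q^{-1}q_j$ have nonnegative coordinates and norm at most $\gamma$. For weights $\mu_i\ge0$, Cauchy–Schwarz therefore gives
$$\Big\|\sum_{i\le j}\mu_iq_i\Big\|^2\ge(1-\mathcal O(\theta))\sum_{i\le j}\frac{\mu_i^2}{\omega_i}\ge\frac{1-\mathcal O(\theta)}{W_j}\Big(\sum_{i\le j}\mu_i\Big)^2.\tag{15}$$
In particular, $W_{j-1}\|v_j\|^2\ge1-\mathcal O(\theta)$ for $2\le j\le J$.

If $\nu_J\ge\frac12$, then $\omega_J\le1$. Otherwise, apply (15) to the part of $\bar q_J$ that comes from older cuts, which gives $\omega_J\le9$. Hence $W:=W_J\le11$. Put $\bar b=\sum_{j\le J}\omega_jb_j/W$.

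**Step 3. Assumption 1 bounds $\eta_J$ from below.** For $2\le j\le J$, let
$$\alpha_j=\omega_j/W_j,\qquad\xi_j=v_{j+1}-(1-\alpha_j)v_j+\alpha_jq_j.$$
The model dominates $(1-\alpha_j)\bar\ell_{j-1}+\alpha_j\ell_j$, and $\bar\ell_{j-1}(v)=\eta_{j-1}+\frac12\|v_j\|^2-\langle v_j,v\rangle$. Evaluating at $v_{j+1}$ and completing the square gives
$$\eta_j\ge(1-\alpha_j)\eta_{j-1}+\alpha_j\ell_j\big((1-\alpha_j)v_j\big)+\frac{\alpha_j}{2W_j}\big(W_{j-1}\|v_j\|^2-1\big)+\frac12\|\xi_j\|^2 .$$
By (14), $\ell_j((1-\alpha_j)v_j)\ge-b_j-2\theta$. Multiply by $W_j$, sum over $j$, and use $\eta_1\ge-\frac12-\frac1{2c}$. We obtain
$$\eta_J\ge-\frac1{2W}-\bar b+\frac1{22}\sum_{j=2}^J\|\xi_j\|^2-\mathcal O(\theta).\tag{16}$$

**Step 4. Validity bounds $\eta_J$ from above.** Put $\lambda=1/W+\bar b\le2$ and $\lambda_j=\lambda-b_j\in[\frac1{12},2]$. Starting from $w_0=0$, define
$$\Delta_j=\max\{0,\ h_j(0)-\langle\bar q_j,w_{j-1}\rangle+\lambda\},\qquad w_j=w_{j-1}+\Delta_j\bar q_j/\|\bar q_j\|^2.$$
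The $\bar q_j$ have nonnegative inner products. Hence $h_i(0)-\langle\bar q_i,w_j\rangle\le-\lambda$ for all $i\le j$. Thus $\hat v=-Q^{-\top}w_J\in E$ satisfies $h_i(\hat v)\le-\lambda$ for all $i\le J$.

Since $w_{j-1}\perp e_j$, we have $\hat h_j(-Q^{-\top}w_{j-1})\le-b_j$. It follows that $\Delta_j\le\nu_j\lambda_j$, and this also holds for $j=1$. By (14), $h_j(0)+\lambda\le\lambda_j+(1-\nu_j)b_j$. Therefore
$$\begin{aligned}
\|\bar q_j\|^2\big(\|w_j\|^2-\|w_{j-1}\|^2\big)&=\Delta_j\big(2h_j(0)+2\lambda-\Delta_j\big)\\
&\le\nu_j\lambda_j\big((2-\nu_j)\lambda_j+2(1-\nu_j)b_j\big)\\
&\le\lambda_j^2-\tfrac12(1-\nu_j)^2\lambda_j^2+2b_j^2 .
\end{aligned}$$
The choice of $\lambda$ cancels the first-order terms in $b_j$:
$$\sum_j\omega_j\lambda_j^2=\frac1W+\sum_j\omega_j(b_j-\bar b)^2=\frac1W+\mathcal O(\theta).$$
Summing over $j$ gives
$$-\lambda+\frac12\|\hat v\|^2\le-\frac1{2W}-\bar b-\frac1{576}\sum_{j=2}^J\omega_j(1-\nu_j)^2+\mathcal O(\theta).\tag{17}$$
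On the other hand, Lemma 3(b) gives
$$\eta_J+\tfrac12\|v_{J+1}-\hat v\|^2=\bar\ell_J(\hat v)+\tfrac12\|\hat v\|^2\le-\lambda-(\Lambda-2)\pi_J+\tfrac12\|\hat v\|^2.\tag{18}$$
Combining (16)–(18) yields an absolute constant $C_0$ such that
$$\sum_{j=2}^J\Big(\|\xi_j\|^2+\omega_j(1-\nu_j)^2\Big)+\|v_{J+1}-\hat v\|^2+(\Lambda-2)\pi_J\le C_0\theta .\tag{19}$$

**Step 5. Closing the induction.** Inequality (19) gives $\pi_J\le\theta$. For $j\ge2$, we have $\omega_j\nu_j^2\le\gamma_j^{-2}$ and $1\le2\nu_j^2+2(1-\nu_j)^2$. Hence
$$W_J\le1+2n/\gamma^2+2B/\delta^2+2C_0\theta\le2.$$

Query 2 is steep, because $\langle e_1,v_2\rangle=\pi_1-1$. Suppose that query $j+1$ is shallow, where $2\le j\le J$. We have $\|q_j\|^2\le2\nu_j^2\gamma_j^2+2(1-\nu_j)^2\gamma^2$, and there are two cases.

- If $(1-\nu_j)\gamma\ge\nu_j\gamma_j$, then $\omega_j(1-\nu_j)^2\ge1/(4\gamma^2)$.
- Otherwise $\alpha_j\nu_j\gamma_j\ge1/(8\gamma)$. Since $\langle e_j,v_{j+1}\rangle=\langle e_j,\xi_j\rangle-\alpha_j\nu_j\gamma_j>-1/(16\gamma)$, we get $\|\xi_j\|\ge1/(16\gamma)$.

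Each shallow query thus contributes at least $1/(256\gamma^2)$ to (19). There are at most $256C_0\theta\gamma^2=B$ of them, which proves $(H_J)$.

**Step 6. Confinement and counting.** By (19), $v_{J+1}$ is within $\mathcal O(\sqrt\theta)$ of $E$. This remains true after iteration $n$. Indeed, $\eta_j$ is nondecreasing, and the later raised cuts are convex combinations of $h_1,\dots,h_n$. So (18) continues to hold with the point $\hat v$ built for $J=n$.

Every trial point $v$ therefore has $|t(v)|\le\frac1{40}$. By Lemma 2, its projection on an earlier block is $-q'$, where $q'$ is a nonnegative combination of that block's local gradients and $\|q'\|=\mathcal O(\sqrt\theta)$. Let $q$ be one of those gradients. Both $q$ and $q'$ are images of nonnegative vectors under that block's map $Q$. Hence
$$\langle q,v\rangle=-\langle q,q'\rangle\le\mathcal O(\theta)\,\|q\|\,\|q'\|=\mathcal O(\theta^2\sqrt c)=\mathcal O(c^{-1/14}).$$
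This proves (C2) for large $c$.

For (C1), only the bound $\varphi_j\ge-2$ for $j>n$ is left to check. All raised cuts are nonpositive at $0$, so $\eta_1\le\eta_{j-1}\le-\frac12\|v_j\|^2$. Thus $\|v_j\|^2\le1+1/c$, and $\varphi_j\ge\ell_1(v_j)\ge-2$.

Finally, let $J<n$. By (14), (17) and (18),
$$\mathrm{err}_J\ge\varphi_{J+1}-\eta_J\ge\tfrac14-\mathcal O(\sqrt\theta).$$
Lemma 3(c) permits acceptance only if $\mathrm{err}_J\le\frac1{50}+\mathcal O(\sqrt\theta)$. So iteration $J$ is a null step, and the call reaches iteration $J+1$. Every hard call thus uses at least $n=\Omega(c^{5/7})$ queries, and (9) proves the theorem. ∎

## 5. Conclusion

For long steps, small $\epsilon$ and unrestricted dimension, we have determined the oracle complexity of the accelerated PBM with cutting-plane models throughout its guaranteed range of $\beta$. We have also shown that no deterministic first-order rule under Assumption 1 matches Nesterov's AGD in this regime.

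These are worst-case statements. The constants are very large, and the dimension grows with the number of queries. The complexity of the best first-order rule remains open: at $\beta=\beta_c$, its average cost per outer iteration lies between $c^{5/7}$ and $c\log c$, up to constants.

## Appendix A. Proof of Lemma 1

Let $\rho=1$ and $\phi=f+\frac12\|\cdot-y\|^2$. Write $\phi^\star=\min\phi$ and $\Delta=f(y)-\phi^\star$. Since $\phi$ is $(1+c)$-smooth, $\|\nabla f(y)\|^2\le2(1+c)\Delta$. Together with $\eta_1\ge f(y)-\frac12\|\nabla f(y)\|^2$, this gives $\phi^\star-\eta_1\le c\Delta$.

We have $\mathrm{err}_j=\phi(z_{j+1})-\eta_j\ge\phi^\star-\eta_j\ge0$. Smoothness then gives $\|\nabla\phi(z_{j+1})\|^2\le2(1+c)\,\mathrm{err}_j$. After a null step, the next model dominates $(1-\alpha)\bar\ell_j+\alpha\ell_{j+1}$. With $\alpha=1/(2(1+c))$, it follows that
$$\phi^\star\ge\eta_{j+1}\ge\eta_j+\alpha\,\mathrm{err}_j-\frac{\alpha^2}2\|\nabla\phi(z_{j+1})\|^2\ge\eta_j+\frac{\mathrm{err}_j}{4(1+c)}.$$
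Also, $f(y)-\tilde f_j(z_{j+1})\ge\Delta$. A null step $j$ therefore satisfies
$$(1-\beta)\Delta<\mathrm{err}_j\le4(1+c)(\phi^\star-\eta_j)\le4c(1+c)\Delta\exp\Big(-\frac{j-1}{4(1+c)}\Big).$$
This forces $\Delta>0$, and solving for $j$ proves the lemma. ∎
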